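# Rank/Norm Minimization under Several Matrix Equations: Sharp Limits of Closed-Form Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistent matrix equation $BXC=A$ has a solution, linear in $A$, that minimizes the rank and all unitarily invariant norms at once. This fact, due to Yu and Schuurmans, underlies their treatment of noiseless subspace clustering. We determine how much of it survives, approximately, when an $n\times n$ unknown must satisfy several such equations. With two equations, some solution is always within a factor 36 of optimal in all unitarily invariant norms. However, the best linear formula loses $\frac1\pi\log n+O(1)$ in the worst case, and including the rank raises the loss to exactly $n$. With three equations, the worst-case loss for norms is exactly $(1+\sqrt n)/2$, the same as for an arbitrary convex constraint. We also give consequences for norm regularization and subspace clustering.

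## 1 Introduction

An underdetermined linear system is usually resolved by picking its simplest solution, and for matrices there are many competing measures of simplicity. Sometimes the choice is immaterial. Penrose (1956) showed that $B^\dagger AC^\dagger$ has the least Frobenius norm among the solutions of $BXC=A$. Yu and Schuurmans (2011, Remark 4) proved that the same matrix minimizes the rank and every other unitarily invariant norm. They concluded that the trace norm plays no special role in noiseless low rank representation (Liu et al., 2010).

It is natural to ask whether this persists under further equations. The solvability and minimal rank of a pair of equations are well understood (Mitra, 1990; Tian, 2000). For norms, small examples show that exact minimizers of related problems can depend on the norm (Yu and Schuurmans, 2011, Example 2; Wang et al., 2026). Such examples leave open whether one solution, or one formula, is always *nearly* optimal.

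The closest positive results come from interpolation theory. Extending work of Kaftal et al. (1992), Pisier (1992, Theorem 2.1) proved that the trace norm and spectral norm distances to the triangular matrices are attained by a single matrix, up to an unspecified constant. Junge and Parcet (2008) and Ricard and Xu (2009) combined Pisier's results with Schur multipliers to interpolate two-sided weighted Schatten classes. Those spaces are close relatives of the two-equation problem. To our knowledge, the dependence of the loss on the number of equations has not been determined before.

In Section 2 we determine it for every number of equations. The threshold between two and three has a simple cause: a sum of two square-zero matrices has a symmetric spectrum, while a sum of three can have any distinct eigenvalues that add up to zero. We show that this symmetry alone implies simultaneous approximation, which also gives Pisier's theorem with an explicit constant. In Section 3 we turn to subspace clustering. Proofs for Section 2 are in the appendix.

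**Notations:** Matrices are real or complex, $n\ge2$, and logarithms are natural. We write $\|\cdot\|_{\mathtt F}$, $\|\cdot\|_{\mathtt{sp}}$, $\|\cdot\|_{\mathtt{tr}}$ for the Frobenius, spectral and trace norms, and $\|\cdot\|_{(k)}$ for the sum of the $k$ largest singular values. The standard basis vectors are $e_i$, and $\odot$ is the entrywise product.

## 2 Main Results

We begin with the quantities to be estimated. Let $\mathcal S$ be the solution set of a consistent system
$$B_iXC_i=A_i,\qquad i=1,\dots,m,\qquad X\in\mathbb M^{n\times n},\tag{1}$$
where the coefficients have any compatible sizes. The *kernel* of (1) is the solution space of the homogeneous system. Call $X\in\mathcal S$ **$\rho$-optimal** if $\|X\|\le\rho\|Y\|$ for all $Y\in\mathcal S$ and all unitarily invariant norms.

- $\gamma_m(n)$ is the infimum of the $\rho$ for which every consistent system (1) has a $\rho$-optimal solution.
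- $\gamma^{\rm lin}_m(n)$ is defined likewise, but the solution must be a linear function of $(A_1,\dots,A_m)$. This *linear formula* may depend arbitrarily on the $B_i$ and $C_i$.
- $\gamma^{\rm rk}_m(n)$ is defined like $\gamma_m(n)$, with the added requirement $\operatorname{rank}X\le\rho\operatorname{rank}Y$ for all $Y\in\mathcal S$.

The known result reads as follows.

**Theorem 1 (Yu and Schuurmans, 2011).** $\gamma_1(n)=\gamma_1^{\rm lin}(n)=\gamma_1^{\rm rk}(n)=1$.

Our results fill in the rest of this table.

| | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| $\gamma_m(n)$ | 1 | between $\frac{1+\sqrt2}2$ and $36$ | $\frac{1+\sqrt n}2$ |
| $\gamma^{\rm lin}_m(n)$ | 1 | $\frac1\pi\log n+O(1)$ | $\frac{1+\sqrt n}2$ |
| $\gamma^{\rm rk}_m(n)$ | 1 | $n$ | $n$ |

**Example 1.** Let $u_\pm=(1+\sqrt2)^{1/2}e_1\pm e_2$, and impose the two equations $u_\pm^*Xu_\pm=2+\sqrt2$. Both $e_1e_1^*+e_2e_2^*$ and $\sqrt2e_1e_1^*$ are solutions. Averaging the equations shows that a $\rho$-optimal $X$ obeys
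$$2+\sqrt2=(X_{11}+X_{22})+\sqrt2X_{11}\le\|X\|_{\mathtt{tr}}+\sqrt2\|X\|_{\mathtt{sp}}\le2\sqrt2\rho.$$
Hence $\gamma_2(n)\ge(1+\sqrt2)/2$.

One more equation lets this conflict grow as large as convexity permits.

**Theorem 2.** *For all $m\ge3$,*
$$\gamma_m(n)=\gamma_m^{\rm lin}(n)=\frac{1+\sqrt n}2 .$$
*The lower bound needs only two matrix equations and one scalar equation, and only the trace and spectral norms. The upper bound holds for the minimum Frobenius norm element of any nonempty closed convex set.*

To see why two equations behave differently, let $\mathcal N$ be a subspace of $\mathbb M^{n\times n}$ and put $\mathcal N^\circ=\{W:\operatorname{tr}(DW)=0\text{ for all }D\in\mathcal N\}$.

**Even Spectrum Assumption (ES):** For all $D\in\mathcal N$ and $W\in\mathcal N^\circ$, the polynomial $z\mapsto\det(I+zDW)$ is even.

**Proposition 1.** *The kernel of any two equations satisfies ES. If $\mathcal N$ satisfies ES, so does $\mathcal N^\circ$.*

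**Theorem 3.** *Under ES, every translate of $\mathcal N$ has a 36-optimal element. In particular, $\gamma_2(n)\le36$.*

The constant depends neither on the dimension nor on the conditioning of the coefficients.

**Remark 1.** The upper triangular matrices satisfy ES, because $DW$ is then nilpotent. Thus Theorem 3 contains Pisier's simultaneous approximation theorem. For his two norms, Lemma 1 below gives the constant 6.

Theorem 3 also applies to regression and regularization. Part (b) below concerns the problem in Theorem 4 of Yu and Schuurmans (2011), with the same norm in both terms, and does not need their simultaneous diagonal assumption.

**Corollary 1.** *Let all matrices be $n\times n$, and let $\lambda>0$.*

*(a) One pair $(X_1,X_2)$ minimizes $\|A-B_1X_1C_1-B_2X_2C_2\|$ within a factor 36 for all unitarily invariant norms.*

*(b) One matrix $X$ minimizes $\|A-BXC\|+\lambda\|X\|$ within a factor 72 for all unitarily invariant norms.*

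One might now expect a pseudo-inverse formula to achieve a constant factor for two equations. The next proposition is the obstruction. Let $\Delta$ be triangular truncation, which sets the entries strictly below the diagonal to zero.

**Proposition 2.** *There are explicit real coefficients for two equations, depending on $\varepsilon>0$, whose kernels $\mathcal N_\varepsilon$ have the following property. The orthogonal projection $\Pi_\varepsilon$ onto $\mathcal N_\varepsilon^\perp$ tends to $\Delta$ as $\varepsilon\to0$.*

**Theorem 4.** *We have*
$$\frac1\pi\log n-1\le\gamma_2^{\rm lin}(n)\le\frac1\pi\log n+4 .$$
*The lower bound holds even for formulas designed for the spectral norm alone. The upper bound holds for the minimum Frobenius norm solution.*

Finally, the agreement between rank and norms disappears entirely at the second equation.

**Theorem 5.** *For every $\kappa\ge1$ there is a pair of equations that has a rank one solution, while every solution whose spectral norm is at most $\kappa$ times the minimum is nonsingular. Moreover, $\gamma_m^{\rm rk}(n)=n$ for all $m\ge2$.*

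## 3 Subspace Clustering

Let the columns of $X$ be $n$ data points. Low rank representation looks for $Z$ with $X=XZ$. This is a single equation, so $X^\dagger X$ is optimal for all unitarily invariant norms. A common variant forbids a point from representing itself (Elhamifar and Vidal, 2009; Lu et al., 2012):
$$\mathcal S=\{Z:\ X=XZ,\ \operatorname{diag}(Z)=0\}.\tag{2}$$
By Theorem 2, the least squares choice is $(1+\sqrt n)/2$-optimal in (2). The order of this bound cannot be improved by any choice of $Z$.

**Theorem 6.** *Let $q\ge1$ be an integer and $\rho<\sqrt q/2$. There are $n=3q+2$ unit vectors for which (2) is nonempty and has no $\rho$-optimal element.*

**Proof:** Take orthonormal vectors $h_1,\dots,h_q,g_0,\dots,g_q$, and let $h_0=h_1+\dots+h_q$. For small $\eta>0$, the data are $h_1,\dots,h_q$ together with
$$y_l^\pm=c_lg_l\pm\eta h_l,\qquad l=0,\dots,q,$$
where $c_l>0$ makes these unit vectors.

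Each $y_l^\pm=y_l^\mp\pm2\eta h_l$ is a combination of other points with bounded coefficients. For $i\ge1$ we have two representations,
$$h_i=\frac{y_i^+-y_i^-}{2\eta}=\frac{y_0^+-y_0^-}{2\eta}-\sum_{j\ge1,\,j\ne i}h_j .$$
Put $\tau=1/(\sqrt2\eta)$, and let $\eta\to0$ with $q$ fixed. The first representation gives a feasible matrix of spectral norm $\tau+O(1)$. The second gives one of trace norm $\tau\sqrt q+O(1)$.

For any feasible $Z$, indexed by the points, set $Z'_{li}=(Z_{y_l^+,h_i}-Z_{y_l^-,h_i})/\sqrt2$. The matrix $Z'$ is $Z$ multiplied by a contraction on each side. Taking the inner product of $h_i$ with its reconstruction, and using $Z_{h_i,h_i}=0$, gives $Z'_{ii}+Z'_{0i}=\tau$. If $Z$ is $\rho$-optimal, summing over $i$ yields
$$q\tau\le\|Z\|_{\mathtt{tr}}+\sqrt q\|Z\|_{\mathtt{sp}}\le2\rho\tau\sqrt q+O(1).$$
This fails for small $\eta$. ∎

Thus the choice of regularizer matters under (2) even for clean, normalized data. The theorem concerns objective values and makes no claim about segmentation accuracy.

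## 4 Conclusion

We have measured how far the universal minimizer of Yu and Schuurmans extends. A second equation preserves simultaneous optimality for norms up to a constant, but that constant cannot be achieved by a linear formula or extended to the rank. A third equation is as harmful as an arbitrary convex constraint. We have not determined $\sup_n\gamma_2(n)$, which lies between $(1+\sqrt2)/2$ and 36.

# Appendix: Proofs of the Main Results

## A Preliminaries

We use the following standard facts (see Bhatia, 1997).

**(F1)** (Ky Fan) If $\|X\|_{(k)}\le\|Y\|_{(k)}$ for all $k$, then $\|X\|\le\|Y\|$ for all unitarily invariant norms.

**(F2)** $\|Y\|_{(k)}=\min\{\|R\|_{\mathtt{tr}}+k\|E\|_{\mathtt{sp}}:Y=R+E\}$.

**(F3)** (Rotfel'd) $|\det(I+P+Q)|\le\prod_i(1+\sigma_i(P))\prod_i(1+\sigma_i(Q))$.

**(F4)** (Horn) $\sum_i\sigma_i(PQ)^{1/2}\le\sum_i(\sigma_i(P)\sigma_i(Q))^{1/2}\le(\|P\|_{\mathtt{tr}}\|Q\|_{\mathtt{tr}})^{1/2}$.

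**(F5)** (Jordan) Two orthogonal projections split the space into mutually orthogonal common invariant lines and planes, with both projections of rank one on each plane.

The *multiplier norm* of $M$ is the norm of $Y\mapsto M\odot Y$ with respect to the spectral norm. For real $x_i,y_j$, the matrix $(e^{\mathrm i(x_i-y_j)})$ has multiplier norm 1. Consequently $(\sin(x_i-y_j))$ has multiplier norm at most 1. So does $(\operatorname{sech}(x_i-y_j))$, since sech is the Fourier transform of a probability density.

## B Proofs

### Proof of Theorem 2

*Upper bound.* Let $X\neq0$ have least Frobenius norm in a closed convex set, and let $Y$ be any element of the set. Then $\|X\|_{\mathtt F}^2\le\operatorname{Re}\operatorname{tr}(X^*Y)$. Splitting $Y=R+E$ optimally in (F2),
$$\|X\|_{\mathtt F}^2\le\|X\|_{\mathtt{sp}}\|R\|_{\mathtt{tr}}+\|X\|_{\mathtt{tr}}\|E\|_{\mathtt{sp}}.$$
Multiply by $\|X\|_{(k)}\le\min(\|X\|_{\mathtt{tr}},k\|X\|_{\mathtt{sp}})$ to get
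$$\|X\|_{(k)}\|X\|_{\mathtt F}^2\le\|X\|_{\mathtt{sp}}\|X\|_{\mathtt{tr}}\|Y\|_{(k)}.$$
Let $\sigma_i$ be the singular values of $X$, and let $c=1+\sqrt n$. Summing $\sigma_1\sigma_i\le\sigma_1^2/(2c)+c\sigma_i^2/2$ over $i\ge2$ and adding $\sigma_1^2$ gives $\|X\|_{\mathtt{sp}}\|X\|_{\mathtt{tr}}\le\frac c2\|X\|_{\mathtt F}^2$. By (F1), $X$ is $c/2$-optimal. For the system (1), this $X$ is linear in the right-hand sides.

*Lower bound.* Choose distinct $\theta_2,\dots,\theta_n\in[-1,1]$ with sum zero. For $0<\varepsilon<1$ put
$$D=I-\sqrt n\,e_1e_1^*,\qquad W=\operatorname{diag}(1+\sqrt n,\,1+\varepsilon\theta_2,\dots,1+\varepsilon\theta_n).$$
Then $K=DW=\operatorname{diag}(1-n,1+\varepsilon\theta_2,\dots,1+\varepsilon\theta_n)$ has distinct eigenvalues and trace zero. Its companion form provides a real basis $x_1,\dots,x_n$ such that $Kx_j=x_{j+1}$ for $j<n$ and $Kx_n\in\operatorname{span}(x_1,\dots,x_{n-1})$.

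Write $K=K_1+K_2+K_3$, where

- $K_1$ agrees with $K$ on the $x_j$ with odd $j<n$,
- $K_2$ agrees with $K$ on the $x_j$ with even $j<n$,
- $K_3$ agrees with $K$ on $x_n$,

and each vanishes on the other basis vectors. Then $K_i^2=0$, and $K_3$ has rank one. (Splittings into square-zero matrices are studied by Wang and Wu, 1991.)

Omit $K_2$ if it is zero. Factor $D^{-1}K_i=C_iB_i$, with $C_i$ of full column rank and $B_i$ of full row rank. Since $0=K_i^2=DC_i(B_iDC_i)B_i$, we have $B_iDC_i=0$. Consider the system
$$B_iXC_i=B_iC_i,\qquad i=1,2,3,$$
whose third equation is scalar. Both $I$ and $I-D=\sqrt n\,e_1e_1^*$ solve it. Since $W=\sum_iC_iB_i$, every solution satisfies $\operatorname{tr}(XW)=\operatorname{tr}W=n+\sqrt n$. Hence a $\rho$-optimal solution obeys
$$n+\sqrt n\le(1+\varepsilon)\|X\|_{\mathtt{tr}}+\sqrt n\|X\|_{\mathtt{sp}}\le(2+\varepsilon)\rho\sqrt n.$$
Let $\varepsilon\to0$. For $m>3$, repeat an equation. ∎

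### Proof of Proposition 1

For the kernel of two equations, $\mathcal N^\circ$ consists of the matrices $W=C_1L_1B_1+C_2L_2B_2$. If $D\in\mathcal N$, then $DW=K_1+K_2$ with $K_i=DC_iL_iB_i$. Here $K_i^2=0$, because $B_iDC_i=0$.

Such sums are known to have symmetric spectra (Wang and Wu, 1991). Directly, we have $\det(I-zK_i)=1$ and
$$(I-zK_1)(I+zK_1+zK_2)(I-zK_2)=I-z^2K_1K_2 .$$
The second assertion follows from $\mathcal N^{\circ\circ}=\mathcal N$ and $\det(I+zDW)=\det(I+zWD)$. ∎

### Proof of Theorem 3

The key step handles two norms. It uses a perturbation determinant, a classical tool for Volterra operators (Gohberg and Krein, 1969).

**Lemma 1.** *Assume ES, and let $E-R\in\mathcal N$. Then some $Z\in E+\mathcal N$ satisfies $\|Z\|_{\mathtt{tr}}\le6\|R\|_{\mathtt{tr}}$ and $\|Z\|_{\mathtt{sp}}\le6\|E\|_{\mathtt{sp}}$.*

**Proof:** If $E$ or $R$ is zero, take $Z=0$. Otherwise scale so that $\|E\|_{\mathtt{sp}}=1$, and let $r=\|R\|_{\mathtt{tr}}$.

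*Step 1: Duality.* Let $\mathcal B=\{Z:\|Z\|_{\mathtt{tr}}\le r,\ \|Z\|_{\mathtt{sp}}\le1\}$. The dual of a maximum of two norms is the infimal convolution of their duals, so
$$\max_{Z\in\mathcal B}\operatorname{Re}\operatorname{tr}(ZW)=\min_{W=V+U}\big(r\|V\|_{\mathtt{sp}}+\|U\|_{\mathtt{tr}}\big).$$
If $6\mathcal B$ missed $E+\mathcal N$, strict separation would give $W=V+U\in\mathcal N^\circ$ with
$$\operatorname{Re}\operatorname{tr}(EW)>6\big(r\|V\|_{\mathtt{sp}}+\|U\|_{\mathtt{tr}}\big).$$
Since $|\operatorname{tr}(EU)|\le\|U\|_{\mathtt{tr}}$, we have $V\ne0$. Scale $W$ so that $\|V\|_{\mathtt{sp}}=1$, and put $u=\|U\|_{\mathtt{tr}}$. To reach a contradiction it suffices to show
$$|\operatorname{tr}(EV)|\le5(r+u).\tag{3}$$

*Step 2: A determinant bound.* The function
$$f(z)=\frac{\det(I+z(E-R)W)}{\det(I+zEV)}$$
is analytic for $|z|<1$, and $f(0)=1$. With $G=z(I+zEV)^{-1}$,
$$f(z)=\det\big(I+G(EU-RV)-GRU\big).$$
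On the circle $|z|=1/5$ we have $\|G\|_{\mathtt{sp}}\le1/4$. Apply (F3), then $\log(1+x)\le\min(x,\sqrt x)$, then (F4). On this circle,
$$\log|f(z)|\le\|G(EU-RV)\|_{\mathtt{tr}}+\sum_i\sigma_i(GRU)^{1/2}\le\frac{r+u}4+\frac{\sqrt{ru}}2\le\frac{r+u}2 .$$

*Step 3: A Fourier coefficient.* The integrable function $g(\theta)=\frac{r+u}2-\log|f(e^{\mathrm i\theta}/5)|$ is therefore nonnegative. By Jensen's formula its mean is at most $(r+u)/2$. So its first Fourier coefficient satisfies $|\hat g(1)|\le(r+u)/2$.

By ES, the modulus of the numerator of $f$ is $\pi$-periodic in $\theta$, so it contributes nothing to $\hat g(1)$. For the denominator,
$$\log|\det(I+zEV)|=\operatorname{Re}\sum_{l\ge1}\frac{(-1)^{l-1}}{l}z^l\operatorname{tr}\big((EV)^l\big).$$
Thus $\hat g(1)=\operatorname{tr}(EV)/10$, which proves (3). ∎

We pass from two norms to all norms by the dyadic decomposition used in K-divisibility (Cwikel, 1984; Brudnyi and Krugljak, 1991).

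Let $\mathcal S$ be a translate of $\mathcal N$. We may assume $0\notin\mathcal S$. Put $b_0=\min_{Y\in\mathcal S}\|Y\|_{\mathtt{sp}}$ and
$$\varphi(b)=\min\{\|R\|_{\mathtt{tr}}:R+E\in\mathcal S,\ \|E\|_{\mathtt{sp}}\le b\},\qquad0\le b\le b_0.$$
This function is nonincreasing and vanishes only at $b_0$. Shrinking $E$ by a scalar and moving the difference into $R$ shows that it is $n$-Lipschitz. By (F1) and (F2), it suffices to find $X\in\mathcal S$ with
$$\|X\|_{(k)}\le36(\varphi(b)+kb)\quad\text{for all }k\text{ and all }b\in[0,b_0].\tag{4}$$

Write $a_j=\varphi(b_j)$. Given $b_j>0$, let $b_{j+1}$ be the largest $b\in[0,b_j/2]$ with $\varphi(b)\ge2a_j$, or $0$ if there is none. Then $b_1=b_0/2$ and $a_1>0$. Also $a_{j+1}\ge2a_j$ whenever $b_{j+1}>0$. Since $\varphi$ is bounded, the sequence ends at some $b_l=0$. By continuity, each step satisfies
$$b_{j+1}=b_j/2\quad\text{or}\quad a_{j+1}\le2a_j.\tag{5}$$

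Let $R_j+E_j\in\mathcal S$ attain $\varphi(b_j)$, so that $R_0=0$ and $E_l=0$. Apply Lemma 1 to $E_j-E_{j+1}$ and $R_{j+1}-R_j$. It gives $Z_j\in E_j-E_{j+1}+\mathcal N$ with
$$\|Z_j\|_{\mathtt{tr}}\le6(a_j+a_{j+1}),\qquad\|Z_j\|_{\mathtt{sp}}\le6(b_j+b_{j+1}).$$
By telescoping, $X=\sum_{j<l}Z_j$ lies in $E_0+\mathcal N=\mathcal S$.

Fix $k$ and $b$, and choose $j<l$ with $b_{j+1}\le b\le b_j$. Summing geometric series,
$$\sum_{i<j}\|Z_i\|_{\mathtt{tr}}\le18a_j,\qquad\sum_{i>j}\|Z_i\|_{\mathtt{sp}}\le18b_{j+1}.$$
By (5), $\|Z_j\|_{(k)}\le18\max(a_j,kb_{j+1})$. Hence $\|X\|_{(k)}\le36(a_j+kb_{j+1})$. Since $a_j\le\varphi(b)$ and $b_{j+1}\le b$, this proves (4). ∎

### Proof of Corollary 1

(a) The matrices $B_1X_1C_1+B_2X_2C_2$ form $\mathcal N^\circ$, where $\mathcal N=\{D:C_1DB_1=C_2DB_2=0\}$. Apply Proposition 1 and Theorem 3.

(b) Let $Z\in\mathbb M^{2n\times2n}$ be a 36-optimal solution of the two equations
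$$\begin{pmatrix}B/\lambda&sI\end{pmatrix}Z\begin{pmatrix}C\\sI\end{pmatrix}=A,\qquad s=\pm1.$$
Averaging them shows that the diagonal blocks of $Z$ are $\lambda X$ and $A-BXC$ for some $X$. For any $Y$, the matrix $\operatorname{diag}(\lambda Y,A-BYC)$ is also a solution. So, for $k\le n$, each diagonal block of $Z$ has $\|\cdot\|_{(k)}$ at most $36(\lambda\|Y\|_{(k)}+\|A-BYC\|_{(k)})$.

Compare each block, by (F1), with the diagonal matrix having entries $36(\lambda\sigma_i(Y)+\sigma_i(A-BYC))$. By the triangle inequality, each block has norm at most $36(\lambda\|Y\|+\|A-BYC\|)$. Add the two bounds. ∎

### Proof of Proposition 2

Let $p=\lfloor n/2\rfloor+1$ and $q=\lceil n/2\rceil$, so that $p+q=n+1$. Set $e_l=0$ for $l>n$.

The first equation prescribes the leading $p\times q$ block of $X$. The second prescribes the matrix $(u_i^*Xv_j)$, where
$$u_i=e_{p-i}+\varepsilon^{2i}e_{p+i}\quad(1\le i<p),\qquad v_j=e_{q+1-j}+\varepsilon^{2j-1}e_{q+j}\quad(1\le j\le q).$$
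After subtracting the entry $X_{p-i,q+1-j}$ of the leading block, the functional $u_i^*Xv_j$ becomes
$$\varepsilon^{2i}X_{p+i,\,q+1-j}+\varepsilon^{2j-1}X_{p-i,\,q+j}+\varepsilon^{2i+2j-1}X_{p+i,\,q+j},$$
where entries out of range are read as zero.

Divide by $\varepsilon^{\min(2i,2j-1)}$. As $\varepsilon\to0$, the result tends to $X_{p+i,q+1-j}$ if $i<j$, and to $X_{p-i,q+j}$ if $i\ge j$. These positions and those of the leading block are all distinct, and all lie in the triangle $\{(r,l):r,l\ge1,\ r+l\le n+1\}$. There are $q(2p-1)=n(n+1)/2$ of them, so they fill the triangle.

Thus $\mathcal N_\varepsilon^\perp$ has a spanning family that converges to the matrix units of this triangle. The limit family is orthonormal, so the orthogonal projections converge too. Reversing the order of the columns turns the triangle into $\{r\le l\}$. ∎

### Proof of Theorem 4

The norm of $\Delta$ is known to be $\frac1\pi\log n+O(1)$ (Angelos et al., 1992). We include the two estimates that we need.

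*Lower bound.* Suppose that for each $\varepsilon$, the coefficients of Proposition 2 admit a linear formula within a factor $c$ in the spectral norm. Let $\Lambda_\varepsilon Y$ be its output on the right-hand sides $B_iYC_i$. Then
$$\|\Lambda_\varepsilon Y\|_{\mathtt{sp}}\le c\|Y\|_{\mathtt{sp}},\qquad\Pi_\varepsilon\Lambda_\varepsilon=\Pi_\varepsilon,\qquad\Lambda_\varepsilon\Pi_\varepsilon=\Lambda_\varepsilon.$$
A subsequential limit $\Lambda$ has norm at most $c$ and satisfies $\Delta\Lambda=\Delta$ and $\Lambda\Delta=\Lambda$.

In the manner of Rudin (1962), average the map $Y\mapsto J_1\Lambda(J_1YJ_2)J_2$ over all diagonal sign matrices $J_1,J_2$. The averaged map multiplies the entry $(i,j)$ by $\Lambda(e_ie_j^*)_{ij}$. By the two identities, this number is 1 for $i\le j$ and 0 otherwise. So the average is $\Delta$, and $\Delta$ has norm at most $c$.

By Hilbert's inequality, the matrix $H$ with zero diagonal and $H_{ij}=1/(j-i)$ has spectral norm at most $\pi$. Testing on the all-ones vector gives
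$$\|\Delta H\|_{\mathtt{sp}}\ge\frac1n\sum_{d=1}^{n-1}\frac{n-d}d\ge\log n-1.$$
Hence $c\ge(\log n-1)/\pi$.

*Upper bound.* Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the kernel. The minimum Frobenius norm solution equals $\Pi Y$ for every $Y\in\mathcal S$. It suffices to bound $\Pi$ in the spectral norm. Indeed, $\Pi$ is self-adjoint, so the same bound holds in the trace norm, and (F2) and (F1) extend it to all unitarily invariant norms.

*Step 1: A normal form.* The kernel is $\{X:P_1XQ_1=P_2XQ_2=0\}$, where $P_i$ and $Q_i$ project orthogonally onto the ranges of $B_i^*$ and $C_i$.

Apply (F5) to $P_1,P_2$. Complete each invariant line to a plane by adding a new coordinate, on which each $P_i$ takes the opposite value in $\{0,1\}$. Add further planes until there are exactly $n$, with both projections of rank one on each. Do the same for $Q_1,Q_2$. The old projections are direct summands of the new ones, so the old $\Pi$ is the restriction of the new $\Pi$ to a corner. We may therefore work with the enlarged system.

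In a suitable orthonormal basis of the $i$-th plane, the ranges of $P_1,P_2$ are spanned by $(1,\pm s_i)$, with $0\le s_i\le1$. Likewise $Q_1,Q_2$ give vectors $(1,\pm t_j)$. The range of $\Pi$ is then a direct sum over $2\times2$ cells, and in cell $(i,j)$ it is spanned by
$$\begin{pmatrix}1&0\\0&s_it_j\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&t_j\\s_i&0\end{pmatrix}.$$

Group the first coordinates of the planes together, and then the second coordinates. With $S=\operatorname{diag}(s_i)$ and $T=\operatorname{diag}(t_j)$, projecting cell by cell gives
$$\Pi Y=\begin{pmatrix}Y_{11}+M\odot(Y_{22}-SY_{11}T)&F'\odot Y_{12}+L\odot Y_{21}\\L\odot Y_{12}+F\odot Y_{21}&M\odot(Y_{11}+SY_{22}T)\end{pmatrix},\tag{6}$$
where, with $0/0=0$,
$$M_{ij}=\frac{s_it_j}{1+s_i^2t_j^2},\quad L_{ij}=\frac{s_it_j}{s_i^2+t_j^2},\quad F_{ij}=\frac{s_i^2}{s_i^2+t_j^2},\quad F'_{ij}=\frac{t_j^2}{s_i^2+t_j^2}.$$

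*Step 2: The multipliers.* Apart from zero rows and columns, $M$ and $L$ have entries $\frac12\operatorname{sech}(\log s_i\pm\log t_j)$. Their multiplier norms are thus at most $1/2$, as in Ricard and Xu (2009). Next,
$$F_{ij}=\int_0^\infty\mathbf 1\{s_i^2>\tau t_j^2\}\,\frac{d\tau}{(1+\tau)^2}.$$
So $F$, and similarly $F'$, is an average of patterns of the form $(\mathbf 1\{x_i>y_j\})$.

For such a pattern, order the columns so that the $y_j$ are nondecreasing. Put $\alpha_i=2\,\#\{j:y_j<x_i\}$ and $\beta_j=2j-1$. The pattern equals $\frac12+\frac12\operatorname{sign}(\alpha_i-\beta_j)$. For odd $d$ with $|d|<2n$,
$$\operatorname{sign}d=\frac1\pi\int_0^\pi w(\theta)\sin(d\theta)\,d\theta,\qquad w(\theta)=2\sum_{r=1}^n\sin((2r-1)\theta)=\frac{2\sin^2(n\theta)}{\sin\theta}\ge0 .$$
The multiplier norms of $F$ and $F'$ are therefore at most
$$\frac12+\frac1{2\pi}\int_0^\pi w=\frac12+\frac2\pi\sum_{r=1}^n\frac1{2r-1}\le\frac12+\frac2\pi+\frac1\pi\log n.$$

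*Step 3: Summing up.* Let $\|Y\|_{\mathtt{sp}}\le1$. The block diagonal part of (6) has spectral norm at most 2. The off-diagonal part has spectral norm at most $1+\frac2\pi+\frac1\pi\log n$. The total is less than $\frac1\pi\log n+4$. ∎

### Proof of Theorem 5

The matrix $Y_\delta=(\delta^{j-i})_{i,j}$ has rank one, and $\Delta Y_\delta\to I$ as $\delta\to0^+$. By Proposition 2, we can choose $\varepsilon=\varepsilon(\delta)\le\delta$ such that $\|\Pi_\varepsilon Y_\delta-\Delta Y_\delta\|_{\mathtt{sp}}\le\delta$. Consider the pair of equations with solution set $Y_\delta+\mathcal N_\varepsilon$. This set contains $\Pi_\varepsilon Y_\delta$, which tends to $I$.

Suppose that, along a sequence $\delta\to0$, there were singular solutions $X_\delta$ within a factor $\kappa$ of the minimum spectral norm. They are bounded, so a subsequence converges to a singular matrix $X$. Passing to the limit in $\Pi_\varepsilon X_\delta=\Pi_\varepsilon Y_\delta$ gives $\Delta X=I$. Then $X$ is lower triangular with unit diagonal, a contradiction. This proves the first claim, and taking $\kappa=n$ gives $\gamma_m^{\rm rk}(n)\ge n$ for $m\ge2$.

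Conversely, the minimum Frobenius norm solution is $n$-optimal by Theorem 2. If $0\in\mathcal S$, this solution is zero. Otherwise its rank is at most $n\le n\operatorname{rank}Y$ for all $Y\in\mathcal S$. ∎
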